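# Error estimates of optimal order for *s*-step variants of gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *s*-step General Orthogonalization Algorithm (*s*-GOA) and the *s*-step Orthomin($m$) method for $s\ge2$, in exact arithmetic. The numerical range of the preconditioned matrix $B$ is assumed to lie in a compact convex set $\Omega$ that excludes the origin. For every $k\ge2$ we construct a residual polynomial $p$ of degree at most $k$ with $\|p(B)\|\le C_k(\Omega)^c$, where $C_k(\Omega)$ is the scalar minimax value and $c>0$ is an absolute constant. The inequality has no prefactor, so it applies to short cycles, and it is false for $k=1$. It gives the worst-case convergence exponent, over all dimensions, of the *s*-GOA and of *s*-step Orthomin(0), hence of restarted GMRES($s$), up to an absolute factor. For finite $m\ge1$ and $\Omega$ with interior points, the exponent is optimal up to a factor depending only on $m$ and the shape of $\Omega$. We also express the exponents through the two parameters of the previously known estimate, which they improve by an unbounded factor.

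*Keywords:* Iterative methods; *s*-step; Orthomin; Restarted GMRES; Numerical range

## 1. Introduction

Inner products force the processors running a Krylov method to synchronize. The *s*-step methods of Chronopoulos and Gear [1,2] reduce this cost by treating $s$ directions at once. For nonsymmetric problems only a few blocks of directions can be stored, so the choice of $s$ also affects the rate of convergence.

Alvarez-Dios, Cabaleiro and Casal [3] unified these methods in the *s*-GOA. Their Theorem 3.2 states that the error functional decreases with an exponent of order $s/(\kappa(1+\sigma^2))$ per iteration. Here $\kappa$ bounds a condition number and $\sigma$ bounds the asymmetry of a parameter matrix. For the truncated version, the *s*-step Orthomin($m$) method, their Theorem 4.1 states convergence without a rate.

Our purpose is to find the true order of the exponent. For $s\ge2$, $\kappa\ge2$ and every $m$, we prove that each iteration multiplies the error functional by at most $\exp(-\omega_s/200)$, where

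$$
\omega_s=\frac1{\sqrt{1+\sigma^2}}\min\Big\{\frac{s^\nu}{\kappa},\frac{s}{\kappa^{1/\nu}}\Big\},\qquad \nu=2-\frac2\pi\arctan\sigma\in(1,2]. \tag{1}
$$

For $m=0$ this exponent is optimal up to an absolute factor. For finite $m\ge1$ and $\sigma>0$ it is optimal up to a factor depending only on $m$ and $\sigma$. Thus, for fixed $m$, fixed $\sigma>0$ and $2\le s\le\kappa^{1/\nu}$, the worst-case number of matrix–vector products per digit has order $\kappa/s^{\nu-1}$. These statements are particular cases of results for convex enclosures of the numerical range.

Section 2 fixes the notation and reviews earlier estimates. In Section 3 several lemmas lead to a polynomial inequality without prefactor, and then to the estimate for the *s*-GOA. Section 4 gives upper and lower bounds for the *s*-step Orthomin($m$) method. Section 5 derives (1) and treats some particular methods. Conclusions are drawn in Section 6.

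## 2. Background

Norms are Euclidean and arithmetic is exact. We write $X^S$ and $X^{aS}$ for the symmetric and antisymmetric parts of a real matrix $X$. The numerical range is $W(X)=\{x^*Xx: x\in\mathbb C^n,\ \|x\|=1\}$, and $\mathcal K_k(X,v)=\operatorname{span}\{v,\dots,X^{k-1}v\}$. The set of polynomials $p$ of degree at most $k$ with $p(0)=1$ is $\mathcal P_k$.

A *problem* consists of a real nonsingular system $Ax=b$ of any order, with solution $x_*$, a vector $x_0\ne x_*$, and real matrices $H,K$ with positive definite symmetric parts. Following [3], put $r_i=b-Ax_i$ and

$$
N=A^tH^SA,\qquad K^S=LL^t,\qquad M=L^tNL,\qquad E_i=\langle r_i,H^Sr_i\rangle .
$$

**Algorithm 2.1** (*s*-step Orthomin($m$); the *s*-GOA when $m=\infty$). For $i=0,1,\dots$ compute

$$
\begin{aligned}
g_i&=A^tH^Sr_i,\qquad Q_i=\big(Kg_i\,|\,(KN)Kg_i\,|\cdots|\,(KN)^{s-1}Kg_i\big),\\
P_i&=Q_i-\sum_{j=\max(0,i-m)}^{i-1}P_j(P_j^tNP_j)^{-1}P_j^tNQ_i,\\
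x_{i+1}&=x_i+P_i(P_i^tNP_i)^{-1}P_i^tg_i .
\end{aligned}
$$

If the columns of $P_i$ are dependent, a maximal independent subset is kept. If $r_i=0$, the later iterates equal $x_i$. No assumption on the dimensions of the Krylov subspaces is then needed.

Let $\mathcal C(\kappa,\sigma)$ be the class of problems with

$$
\operatorname{cond}(M)\le\kappa,\qquad \|S\|\le\sigma,\qquad\text{where } S=L^{-1}K^{aS}L^{-t}.
$$

Since $L^tK^{-1}L=(I+S)^{-1}$, we have $\lambda_{\min}(L^t(K^{-1})^SL)=1/(1+\|S\|^2)$. The general estimate of [3, Theorem 3.2], which rests on Joly's analysis [4], therefore reads

$$
E_i\le E_0\Big(1-\frac1{\kappa(1+\sigma^2)}\Big)^{si}. \tag{2}
$$

Bounds of this kind come from a single minimization step and also hold for truncated and restarted methods; see Eisenstat, Elman and Schultz [5] and Spillane [6]. Their rate per matrix–vector product does not depend on $s$.

A second group of estimates uses approximation theory. Let $\Omega\subset\mathbb C$ be compact and convex, with more than one point and with $0\notin\Omega$. After a rotation, its point nearest to the origin is a number $\delta>0$, so that $\operatorname{Re}z\ge\delta$ on $\Omega$. We then call $\Omega$ *admissible*. We call it *symmetric* if it is invariant under conjugation.

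Let $\Phi$ map the exterior of $\Omega$ conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$. The Green function is $G=\log|\Phi|$, extended by zero to $\Omega$. Set

$$
C_k(\Omega)=\min_{p\in\mathcal P_k}\max_{z\in\Omega}|p(z)|,\qquad \gamma=e^{-G(0)} .
$$

If $W(B)\subset\Omega$, then

$$
\min_{p\in\mathcal P_k}\|p(B)\|\le\min\{(2+\gamma)\gamma^k,\ 2C_k(\Omega)\}. \tag{3}
$$

The first bound is due to Beckermann [7] and refines [8]. The second follows from the recent proofs of Crouzeix's conjecture [9,10]; see [11]. Spillane and Szyld [12] apply such bounds to rectangles determined by parameters like $\kappa$ and $\sigma$. Chen et al. [13] obtain sharp degree bounds for annular sectors, with applications to the complexity of GMRES.

The right side of (3) exceeds 1 whenever $kG(0)<\log2$. It then says nothing about a method that repeats cycles of length $k$. This is the range in which our estimates are new.

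We use three known facts about admissible sets.

**(F1)** [14] The function $G$ is continuous and subharmonic in $\mathbb C$, and it decreases when $\Omega$ is enlarged. It equals $\int\log|z-w|\,d\mu_\Omega(w)$ plus a constant, for a probability measure $\mu_\Omega$ on $\Omega$. Every polynomial $q$ of degree at most $k$ satisfies $|q(z)|\le e^{kG(z)}\max_\Omega|q|$. In particular, $C_k(\Omega)\ge e^{-kG(0)}$.

**(F2)** Let $F_j$, $j\ge1$, be the Faber polynomial, that is, the polynomial part of $\Phi^j$ at infinity. Then $|F_j-\Phi^j|\le1$ outside $\Omega$ [15], and $\|F_j(B)\|\le2$ whenever $W(B)\subset\Omega$ [7]. Both proofs are also given in [16]. Segments are included as limits of ellipses.

**(F3)** [17] If $p_*$ attains $C_k(\Omega)$, there is a finitely supported probability measure $\mu$ on $\{z\in\Omega:|p_*(z)|=C_k(\Omega)\}$ with $\int z^j\,\overline{p_*}\,d\mu=0$ for $1\le j\le k$.

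## 3. Error estimates for the *s*-step General Orthogonalization Algorithm

We first write the algorithm in Euclidean form. Define

$$
B=N^{1/2}KN^{1/2},\qquad f_i=N^{1/2}(x_*-x_i).
$$

Then $B^S$ is positive definite and $E_i=\|f_i\|^2$. Let $V_i$ be the range of $N^{1/2}P_i$, and let $Y_i$ be the sum of the $V_j$ with $\max(0,i-m)\le j<i$. The following properties are essentially those of [2,3].

**Lemma 3.1.**

(a) *$V_i$ is the orthogonal projection of $B\mathcal K_s(B,f_i)$ onto $Y_i^\perp$. The vector $f_i-f_{i+1}$ is the orthogonal projection of $f_i$ onto $V_i$, and $f_i\perp Y_i$.*

(b) *$\|f_{i+1}\|\le\|p(B)f_i\|$ for all $p\in\mathcal P_s$, and $f_i=q(B)f_0$ for some real $q\in\mathcal P_{si}$.*

(c) *If $m=\infty$, then $\|f_i\|\le\|p(B)f_0\|$ for all $p\in\mathcal P_{si}$.*

(d) *If $A^S$ is positive definite, $H=I$ and $K=A^{-t}$, then $(B,f_0)$ is orthogonally equivalent to $(A,r_0)$.*

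**Proof.** We have $g_i=N^{1/2}f_i$ and $N^{1/2}Q_i=(Bf_i|\cdots|B^sf_i)$. By induction, the spaces that make up $Y_i$ are mutually orthogonal, so the formulas of the algorithm are the stated projections. If $f_i\perp Y_i$, then $f_{i+1}$ is orthogonal to $Y_i+V_i\supset Y_{i+1}$. This proves (a).

It follows that $f_{i+1}$ is the shortest vector in $f_i+Y_i+V_i$. This set contains $p(B)f_i$ for all real $p\in\mathcal P_s$. For complex $p$, take real parts. Induction also gives $V_i\subset B\mathcal K_{s(i+1)}(B,f_0)$, which completes (b).

For (c), suppose that $Y_i=B\mathcal K_{si}(B,f_0)$, as is true for $i=0$. Then $f_i$ is the shortest vector in $f_0+Y_i$. If the polynomial $q$ in (b) has degree less than $si$, then $Bf_i\in Y_i$. In that case $\langle Bf_i,f_i\rangle=0$, so $f_i$ and all its successors vanish. Otherwise $Y_{i+1}=Y_i+B\mathcal K_s(B,f_i)=B\mathcal K_{s(i+1)}(B,f_0)$, and the induction continues.

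For (d), note that $K^S=A^{-1}A^SA^{-t}$ is positive definite. The polar decomposition $A=UN^{1/2}$ gives $B=U^tAU$ and $f_0=U^tr_0$. □

By (d), to construct a problem it is enough to give a real pair $(B,f_0)$ with $B^S$ positive definite and $f_0\ne0$.

**Lemma 3.2.** *Let $\Omega$ be admissible and let $h(t)=G(\delta-t)$ for $t\ge0$. Then, for $t>0$:*

(a) *$h$ increases strictly from $0$ to $\infty$, and $h(t)/t$ is nonincreasing.*

(b) *$t\,h'(t)\ge\tanh(h(t)/2)$, and $t^{-1}\sinh^2(h(t)/2)$ is nondecreasing.*

(c) *$G(z)\le2.62\,h(t)$ whenever $|z-\delta|\le t$.*

**Proof.** (a) The first claim follows from (F1). The second is Harnack's inequality in the half-plane $\operatorname{Re}z<\delta$, where $G$ is positive and harmonic.

(b) For $\tau\ge1$ the set $\delta+(\Omega-\delta)/\tau$ lies in $\Omega$, so $G(\delta+\tau(z-\delta))\ge G(z)$. Differentiation at $\tau=1$ shows that $\psi(z)=(z-\delta)\Phi'(z)/\Phi(z)$ has nonnegative real part outside $\Omega$. Since $\psi(\infty)=1$, Harnack's inequality in the variable $1/\Phi$ gives

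$$
\operatorname{Re}\psi\ge\frac{|\Phi|-1}{|\Phi|+1}=\tanh\frac G2 .
$$

At $z=\delta-t$ the left side is $t\,h'(t)$. The second claim follows by logarithmic differentiation.

(c) Put $z'=\delta-t+\mathrm i\operatorname{Im}z$. For $w\in\Omega$ we have $|z-w|\le|z'-w|$, so $G(z)\le G(z')$ by (F1). The pseudohyperbolic distance from $z'$ to $\delta-t$ in the half-plane is at most $1/\sqrt5$. Harnack's inequality gives $G(z')\le\frac{\sqrt5+1}{\sqrt5-1}h(t)\le2.62\,h(t)$. □

**Definition 3.1.** For admissible $\Omega$ and $k\ge1$, define $\ell_k$ by $h(\ell_k)=1/k$, and set

$$
\Theta_k=\Theta_k(\Omega)=\min\{\delta/\ell_k,\ kG(0)\}.
$$

The distance to the level curve $G=1/k$ is the classical length scale in polynomial inequalities of Markov type; compare Szegő [18]. Since $G(0)=h(\delta)$, Lemma 3.2(a) gives

$$
\Theta_k=\delta/\ell_k\ \text{ if }\delta\le\ell_k,\qquad \Theta_k=kG(0)\ \text{ if }\delta\ge\ell_k. \tag{4}
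$$

**Lemma 3.3.** *For admissible $\Omega$, $C_k(\Omega)\ge\exp(-14\,\Theta_k)$.*

**Proof.** If $\delta\ge\ell_k$, use (F1) and (4). Otherwise let $q$ have degree at most $k$, with $\max_\Omega|q|=1$. On the disc $|z-\delta|\le\ell_k$ we have $|q|\le e^{2.62}<14$, and at its center $|q(\delta)|\le1$. The Schwarz–Pick lemma for $q/14$ yields $|q(0)|\le1+14\delta/\ell_k\le e^{14\Theta_k}$. □

The next lemma removes the prefactor. It is a polynomial form of the hybrid proximal extragradient step of Solodov and Svaiter [19]. That step needs a resolvent only to a fixed relative accuracy, so the factor 2 in (F2) does no harm.

**Lemma 3.4.** *Let $r,\delta>0$, and let $R$ be a polynomial of degree at most $k$ with $R(-r)=0$ and $rR'(-r)=1$. There is $p\in\mathcal P_k$, depending only on $R$ and $r$, such that*

$$
\|p(B)\|^2\le1-\Big(\frac r{2\delta}+\frac43\Big)^{-1}
$$

*for every complex matrix $B$ with $W(B)\subset\{\operatorname{Re}z\ge\delta\}$ and $\|R(B)\|\le1/3$.*

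**Proof.** Define

$$
q_1(z)=\frac{R(z)}{1+z/r},\qquad q_2(z)=\frac{1+(z/r)q_1(z)}{1+z/r},\qquad p(z)=1-\frac zr\,q_2(z).
$$

Since $R(-r)=0$ and $q_1(-r)=1$, both $q_1$ and $q_2$ are polynomials of degree at most $k-1$. Hence $p\in\mathcal P_k$.

Given a vector $x$, put $X=B/r$, $y=q_2(B)x$, $x^+=p(B)x=x-Xy$ and $v=X(I+X)^{-1}x$. The definitions give

$$
x^+-y=-R(B)v,\qquad x-y=v-(I+X)^{-1}R(B)v .
$$

As $\|(I+X)^{-1}\|\le1$, we obtain $\|x^+-y\|\le\frac13\|v\|\le\frac12\|x-y\|$. Therefore

$$
\begin{aligned}
\|x^+\|^2&=\|x\|^2-2\operatorname{Re}\langle Xy,y\rangle+\|x^+-y\|^2-\|x-y\|^2\\
&\le\|x\|^2-\Big(\frac{2\delta}r\|y\|^2+\frac34\|x-y\|^2\Big).
\end{aligned}
$$

By the Cauchy–Schwarz inequality, the last parenthesis is at least $(\|y\|+\|x-y\|)^2/(\frac r{2\delta}+\frac43)$. The triangle inequality finishes the proof. □

**Theorem 3.1.** *Let $\Omega$ be admissible and $k\ge2$. There is $p\in\mathcal P_k$ such that every complex square matrix $B$ with $W(B)\subset\Omega$ satisfies*

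$$
\|p(B)\|\le\exp(-\Theta_k/100)\le C_k(\Omega)^{1/1400}. \tag{5}
$$

**Proof.** The second inequality is Lemma 3.3. If $\Theta_k>4/3$, take $p=F_k/F_k(0)$. By (F2),

$$
\|p(B)\|\le\frac2{e^{\Theta_k}-1}\le3e^{-\Theta_k}\le e^{-\Theta_k/100}.
$$

Now let $\Theta_k\le4/3$. Put

$$
j=\lfloor k/2\rfloor\ge k/3,\qquad t=91\ell_k+4\delta,\qquad r=t-\delta\ge3t/4 .
$$

Lemma 3.2(b) and the convexity of $\sinh$ on $[0,\infty)$ give

$$
\sinh^2\frac{h(t)}2\ge\frac{91}{4k^2}\ge\frac{121}{48j^2}=\frac1{j^2}\sinh^2\frac{\log12}2\ge\sinh^2\frac{\log12}{2j}.
$$

Thus $\beta=|\Phi(-r)|^j=e^{jh(t)}\ge12$, and $|F_j(-r)|\ge11$ by (F2). Using Lemma 3.2(b) again,

$$
t\,|(\Phi^j)'(-r)|\ge j\beta\,t\,h'(t)\ge\beta\tanh\frac{jh(t)}2=\frac{\beta(\beta-1)}{\beta+1}\ge\frac{132}{13}.
$$

The function $F_j-\Phi^j$ is bounded by 1 in $\operatorname{Re}z<\delta$. By the Schwarz–Pick lemma, its derivative at $-r$ has modulus at most $1/(2t)$. Consequently $r|F_j'(-r)|\ge\frac34\big(\frac{132}{13}-\frac12\big)>7.2$.

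The polynomial

$$
R(z)=\frac{F_j(z)\,\big(F_j(z)-F_j(-r)\big)}{r\,F_j(-r)\,F_j'(-r)}
$$

has degree $2j\le k$ and satisfies $R(-r)=0$ and $rR'(-r)=1$. By (F2),

$$
\|R(B)\|\le\frac{2(1+2/11)}{7.2}<\frac13 .
$$

Finally, $\ell_k/\delta\le1/\Theta_k$ implies $\frac r{2\delta}+\frac43\le\frac{46}{\Theta_k}+3\le\frac{50}{\Theta_k}$. Lemma 3.4 gives $\|p(B)\|^2\le1-\Theta_k/50\le e^{-\Theta_k/50}$. □

**Observation.** For $k=1$, no positive absolute exponent can replace $1/1400$ in (5). Let $0<\gamma<1$ and $B=\begin{pmatrix}1&2\gamma\\0&1\end{pmatrix}$. Then $W(B)$ is the disc $|z-1|\le\gamma$, for which $C_1=\gamma$. The Cauchy–Schwarz inequality with the unit vector $(2\gamma,1-\gamma^2)/(1+\gamma^2)$ gives, for every $\alpha\in\mathbb C$,

$$
\|I-\alpha B\|=\gamma|\alpha|+\sqrt{|1-\alpha|^2+\gamma^2|\alpha|^2}\ge\frac{2\gamma}{1+\gamma^2}.
$$

The logarithm of the right side is $o(|\log\gamma|)$ as $\gamma\to1$.

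For lower bounds we recall the standard worst case among normal matrices; see [20,21].

**Lemma 3.5.** *Let $\Omega$ be symmetric and admissible, and let $k\ge1$. There are a real normal matrix $B$ with $W(B)\subset\Omega$, a real unit vector $f$ and a real $p_*\in\mathcal P_k$ with the following property. For each $l\ge0$, the vector $f^{(l)}=p_*(B)^lf$ has norm $C_k(\Omega)^l$, and $f^{(l+1)}$ is the shortest of the vectors $p(B)f^{(l)}$, $p\in\mathcal P_k$.*

**Proof.** By averaging with conjugates, we can take $p_*$ real and $\mu$ symmetric in (F3). Let $B$ be multiplication by $z$ on the real space of functions $\varphi\in L^2(\mu)$ with $\varphi(\bar z)=\overline{\varphi(z)}$, and let $f=1$. Then $B$ is normal with spectrum in $\Omega$. Since $|p_*|=C_k(\Omega)$ on the support of $\mu$, the norms are as stated, and (F3) gives $f^{(l+1)}\perp B^jf^{(l)}$ for $1\le j\le k$. □

**Theorem 3.2.** *Let $\Omega$ be symmetric and admissible, and let $si\ge2$. For every problem with $W(B)\subset\Omega$, the s-GOA satisfies*

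$$
E_i\le E_0\exp(-\Theta_{si}/50).
$$

*For each such $s$ and $i$, some problem with $W(B)\subset\Omega$ has $E_i\ge E_0\exp(-28\,\Theta_{si})$.*

**Proof.** The upper bound follows from Lemma 3.1(c) and Theorem 3.1. The lower bound follows from Lemmas 3.1(b), 3.3 and 3.5, with $k=si$. □

## 4. Error estimates for the *s*-step Orthomin($m$) method

Since (5) has no prefactor, it can be applied at every iteration. The lower bound needs more work, because the stored directions may accelerate the example of Lemma 3.5. We construct a matrix for which truncation has exactly the effect of restarting. It embeds the classical two-dimensional zigzag of the Minimal Residual method in a larger space.

Let $m$ be finite and $k=s(m+1)\ge2$. Consider a real matrix $J$ of order $k$ and vectors $a,u,v\in\mathbb R^k$ such that

$$
Ja=0,\qquad v^ta=1,\qquad v^tJ^ju=0\quad(0\le j\le k-2),\qquad \mathcal K_k(J,u)=\mathbb R^k. \tag{6}
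$$

**Lemma 4.1.** *Assume (6), and let $Z=\operatorname{diag}(\xi_1,\xi_2)$ with $0<\xi_1<\xi_2$. Suppose that*

$$
B=J\otimes I_2+(uv^t)\otimes Z
$$

*has positive definite symmetric part. For $f_0=a\otimes(\sqrt{\xi_2},\sqrt{\xi_1})^t$, the s-step Orthomin($m$) method gives*

$$
\|f_{(m+1)l}\|=\rho^l\|f_0\|\quad(l\ge0),\qquad \rho=\frac{\xi_2-\xi_1}{\xi_2+\xi_1}.
$$

**Proof.** Put $y_l=\rho^l(\sqrt{\xi_2},(-1)^l\sqrt{\xi_1})^t$, $d_l=Zy_l$ and $\alpha=2/(\xi_1+\xi_2)$. Then $y_{l+1}=y_l-\alpha d_l$ and $y_{l+1}\perp d_l$.

Let $U_j=\mathcal K_j(J,u)$, with $U_0=\{0\}$, and let $\Pi_j$ be the orthogonal projector onto $U_j$. For $0\le b\le m$, let $X_b$ be the orthogonal complement of $U_{bs}$ in $U_{(b+1)s}$. By (6),

$$
B(a\otimes y)=u\otimes Zy,\qquad B(x\otimes y)=Jx\otimes y\quad\text{for }x\in U_{k-1}. \tag{7}
$$

We show by induction on $i=(m+1)l+b$, where $0\le b\le m$, that

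$$
f_i=a\otimes y_l-\alpha\,(\Pi_{bs}a)\otimes d_l,\qquad V_i=X_b\otimes d_l . \tag{8}
$$

The first formula holds for $i=0$. Suppose that it holds at $i$ and that the second holds at all earlier indices. Then

$$
Y_i=U_{bs}\otimes d_l+\sum_{b'=b+1}^{m}X_{b'}\otimes d_{l-1}, \tag{9}
$$

where the sum is absent if $l=0$.

By (7), $Bf_i=x\otimes d_l$ with $x=u-\alpha J\Pi_{bs}a\in U_{bs+1}$. The vector $f_i$ is the orthogonal sum of $a\otimes y_{l+1}$ and $\alpha(a-\Pi_{bs}a)\otimes d_l$, so it is nonzero. Thus $\langle Bf_i,f_i\rangle>0$, and $f_i\perp Y_i$ forces $x\notin U_{bs}$.

For $0\le j<s$ it follows that $J^jx\in U_{bs+j+1}\setminus U_{bs+j}$ and, by (7), that $B^{j+1}f_i=J^jx\otimes d_l$. Hence

$$
B\mathcal K_s(B,f_i)+U_{bs}\otimes d_l=U_{(b+1)s}\otimes d_l .
$$

This space is orthogonal to every term of the sum in (9). Lemma 3.1(a) now gives $V_i=X_b\otimes d_l$. The projection of $f_i$ onto $V_i$ is $\alpha\,((\Pi_{(b+1)s}-\Pi_{bs})a)\otimes d_l$. Subtracting it gives the first formula of (8) at $i+1$; when $b=m$ we use $\Pi_k=I$.

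Taking $b=0$ in (8) proves the lemma. □

We next place the numerical range of such a matrix in a prescribed set. Write $\mathbb D(c,\varrho)$ for the closed disc with center $c$ and radius $\varrho$. Suppose that

$$
\mathbb D(c,\varrho)\subset\Omega\subset\mathbb D(c,\chi\varrho),\qquad c\in\mathbb R,\quad\varrho>0. \tag{10}
$$

Every symmetric admissible set with interior points satisfies (10) for some $\chi\ge1$. This number can be chosen independently of the size of $\Omega$ and of its distance from the origin.

**Lemma 4.2.** *Let $\Omega$ be symmetric and admissible and satisfy (10). Let $k\ge2$ and $\delta\le\ell_k/(400\chi^2)$. There are $J,a,u,v$ satisfying (6) such that*

$$
W(J+\xi uv^t)\subset\Omega\qquad\text{for }\ 2\delta\le\xi\le\frac{\ell_k}{100\chi^2}.
$$

**Proof.** Write $\ell=\ell_k$. Comparison with the outer disc gives $1/k=h(\ell)\ge\log(\ell/(\chi\varrho))$, so $\ell\le2\chi\varrho$. Also $\delta\le\ell/2$, and therefore $\varrho\le c\le\delta+\chi\varrho\le2\chi\varrho$. Put

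$$
\eta=\frac{\ell}{8\chi\varrho}\le\frac14,\qquad \Omega'=\eta c+(1-\eta)\Omega .
$$

By convexity,

$$
\mathbb D\big(z',\ell/(8\chi)\big)\subset\Omega\qquad\text{for all }z'\in\Omega'. \tag{11}
$$

The Green function of $\Omega'$ has at the origin the value $h(\delta+\eta c/(1-\eta))\le h(\ell/2+\ell/3)\le1/k$. Hence $C_k(\Omega')\ge1/e$.

Let $\mu$ be the average of two measures: the one in the proof of Lemma 3.5 for $\Omega'$ and $k$, and normalized area measure on $\Omega'$. Every polynomial $q$ of degree at most $k$ then satisfies

$$
|q(0)|\le\sqrt2\,e\,\|q\|_{L^2(\mu)}\le4\|q\|_{L^2(\mu)} .
$$

Identify $\mathbb R^{k-1}$ isometrically with the real polynomials of degree at most $k-2$ in $L^2(\mu)$. Let $J'$ be the compression of multiplication by $z$ to this space. It is real because $\mu$ is symmetric, and it is nonsingular because $W(J')\subset\Omega'$. Let $u'$ be the constant polynomial 2, and let $v'$ represent the functional $q\mapsto-q(0)/2$. Then $\|u'\|=2$ and $\|v'\|\le2$. Set

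$$
J=\begin{pmatrix}0&0\\0&J'\end{pmatrix},\qquad a=\begin{pmatrix}1\\0\end{pmatrix},\qquad u=\begin{pmatrix}1\\u'\end{pmatrix},\qquad v=\begin{pmatrix}1\\v'\end{pmatrix}.
$$

Since $(J')^ju'=2z^j$ for $j\le k-2$, the first three conditions of (6) hold. Since $J'$ is nonsingular, the vectors $Ju,\dots,J^{k-1}u$ span $\{0\}\oplus\mathbb R^{k-1}$. This gives the fourth condition.

Let $\xi$ lie in the stated interval. Then $2\delta\le\xi\le c$. The convex hull of $\delta$ and $\mathbb D(c,\varrho)$ contains the disc about $\xi$ of radius $\varrho(\xi-\delta)/(c-\delta)$. Thus

$$
\mathbb D\big(\xi,\xi/(2\chi)\big)\subset\Omega. \tag{12}
$$

For a unit vector $x=(\zeta,x')\in\mathbb C\oplus\mathbb C^{k-1}$ there is $z'\in\Omega'$ such that

$$
x^*(J+\xi uv^t)x=\xi|\zeta|^2+z'\|x'\|^2+\varepsilon,
$$

where

$$
|\varepsilon|\le\xi\big(4|\zeta|\|x'\|+4\|x'\|^2\big)\le\frac{\xi}{2\chi}|\zeta|^2+12\chi\xi\|x'\|^2\le\frac{\xi}{2\chi}|\zeta|^2+\frac{\ell}{8\chi}\|x'\|^2 .
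$$

The value is therefore a convex combination of a point of the disc (12) and a point of the disc (11). It lies in $\Omega$. □

**Theorem 4.1.** *Let $\Omega$ be symmetric and admissible, and let $s\ge2$. The s-step Orthomin($m$) method has the following properties.*

(a) *For every $m$, every problem with $W(B)\subset\Omega$ and every $i$,*

$$
E_{i+1}\le E_i\exp(-\Theta_s/50).
$$

(b) *For $m=0$, some problem with $W(B)\subset\Omega$ has $E_{i+1}\ge E_i\exp(-28\,\Theta_s)$ for all $i$.*

(c) *Let $m$ be finite and assume (10). For every positive multiple $i$ of $m+1$, some problem with $W(B)\subset\Omega$ has*

$$
\frac{E_i}{E_0}\ge\exp\Big(-1000\chi^2\,\frac{\Theta_{s(m+1)}}{m+1}\,i\Big)\ge\exp\big(-2000\chi^2(m+1)\,\Theta_s\,i\big). \tag{13}
$$

*If $\Theta_{s(m+1)}\le1/(400\chi^2)$, a single problem of order $2s(m+1)$ serves for all these $i$.*

**Proof.** Part (a) follows from Lemma 3.1(b) and Theorem 3.1. For (b), take $k=s$ and $f_0=f$ in Lemma 3.5. Then $f_i=f^{(i)}$, and Lemma 3.3 applies.

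For (c), put $k=s(m+1)$. Suppose first that $\Theta_k\le1/(400\chi^2)$. Then $\delta<\ell_k$, since otherwise $\Theta_k=kh(\delta)\ge1$. So $\Theta_k=\delta/\ell_k$ by (4). Take the data of Lemma 4.2, with $\xi_1=2\delta$ and $\xi_2=\ell_k/(100\chi^2)$. The matrix $B$ of Lemma 4.1 is permutation similar to

$$
(J+\xi_1uv^t)\oplus(J+\xi_2uv^t).
$$

Hence $W(B)\subset\Omega$, and in particular $B^S$ is positive definite. The ratio $\tau=\xi_1/\xi_2=200\chi^2\Theta_k$ is at most $1/2$, so

$$
\rho=\frac{1-\tau}{1+\tau}\ge e^{-5\tau/2}=\exp(-500\chi^2\Theta_k).
$$

Lemma 4.1 gives the first inequality in (13).

Suppose next that $\Theta_k>1/(400\chi^2)$. By (4), either $kG(0)=\Theta_k$ or $kG(0)\le1$. In both cases $kG(0)\le400\chi^2\Theta_k$. Use the problem of Lemma 3.5 for degree $si$. By Lemma 3.1(b) and (F1),

$$
E_i/E_0\ge C_{si}(\Omega)^2\ge e^{-2siG(0)}\ge\exp\big(-800\chi^2\Theta_k\,i/(m+1)\big).
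$$

Finally, Lemma 3.2(b) gives

$$
\frac{\ell_s}{\ell_k}\le\frac{\sinh^2(1/(2s))}{\sinh^2(1/(2k))}\le2(m+1)^2 .
$$

Thus $\Theta_k\le2(m+1)^2\Theta_s$, which is the second inequality in (13). □

## 5. Particular cases

### 5.1. Estimates in terms of $\kappa$ and $\sigma$

The class $\mathcal C(\kappa,\sigma)$ corresponds to the trapezoid

$$
T=\{z:\ 1\le\operatorname{Re}z\le\kappa,\ |\operatorname{Im}z|\le\sigma\operatorname{Re}z\}.
$$

**Lemma 5.1.** *A problem belongs to $\mathcal C(\kappa,\sigma)$ if and only if $W(\tau B)\subset T$ for some $\tau>0$.*

**Proof.** For a complex unit vector $x$, put $y=L^tN^{1/2}x$. Then $x^*Bx=\|y\|^2+y^*Sy$, and the last term is purely imaginary. The real part ranges over $[\lambda_{\min}(M),\lambda_{\max}(M)]$. The largest value of $|y^*Sy|/\|y\|^2$ is $\|S\|$. □

Multiplying $K$ by $\tau>0$ does not change the iterates, so we may assume $\tau=1$.

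**Lemma 5.2.** *Let $\kappa\ge2$, $\sigma\ge0$ and $k\ge1$. With $\omega_k$ defined by (1),*

$$
\omega_k/4\le\Theta_k(T)\le41\,\omega_k .
$$

**Proof.** Put $\theta=\arctan\sigma$, $D=\sqrt{1+\sigma^2}$ and $x=k\kappa^{-1/\nu}$. Then $\delta=1$, $\nu\pi/2=\pi-\theta$ and $\omega_k=\min\{x^\nu,x\}/D$.

*Lower bound.* Since $T\subset\mathbb D(0,\kappa D)$, we have $G\ge1$ on $|z|=e\kappa D$. The sector $|z|<e\kappa D$, $|\arg(-z)|<\pi-\theta$ does not meet $T$. The harmonic function $\operatorname{Re}\,(-z/(e\kappa D))^{1/\nu}$ vanishes on its radii and is at most 1 on its arc, so it is at most $G$ in the sector. Hence

$$
h(4Dy)\ge G(-eDy)\ge(y/\kappa)^{1/\nu}\qquad(1\le y\le\kappa).
$$

Choose $y=\max\{1,x^{-\nu}\}$. Then $kh(4Dy)\ge\max\{x,1\}=Dy\,\omega_k$. By Lemma 3.2(a), $kh(t)\ge t\omega_k/4$ for $0<t\le4Dy$. Both $t=1$ and $t=4/\omega_k$ lie in this range. Therefore $kG(0)\ge\omega_k/4$ and $\ell_k\le4/\omega_k$.

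*Upper bound.* The set $T$ contains the segments $1+[0,d]e^{\pm\mathrm i\theta}$, where $d=(\kappa-1)D\ge\kappa D/2$. Comparison with one of them gives $\cosh G(z)\le1+2|z-1|/d$, and so $G(z)\le2\sqrt{|z-1|/d}$.

In the unit half-disc, the harmonic measure of the arc at the point of the bisector with modulus $\tau$ is $(4/\pi)\arctan\tau\le4\tau/\pi$. We transfer this by a power map to the sector $|z-1|<d$, $|\arg(1-z)|<\pi-\theta$. The subharmonic function $G$ vanishes on its radii and is at most 2 on its arc. Thus $h(t)\le(8/\pi)(t/d)^{1/\nu}$ for $t\le d$. For $t\ge d$ we have $h(t)\le2\sqrt{t/d}\le2(t/d)^{1/\nu}$. In both cases

$$
h(t)\le6\big(t/(\kappa D)\big)^{1/\nu}. \tag{14}
$$

Taking $t=\ell_k$ gives $1/\ell_k\le36x^\nu/D$.

It remains to show that $kh(1)\le41x/D$. If $D\le2$, this follows from (14). If $D>2$, then $\sigma\ge D/2$, so $G$ vanishes on the diameter of the half-disc $|z-1|<D/2$, $\operatorname{Re}z<1$. On its arc, $G\le16\kappa^{-1/\nu}$ by Lemma 3.2(c) and (14). Hence

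$$
h(1)\le16\kappa^{-1/\nu}\cdot\frac4\pi\cdot\frac2D\le\frac{41\,\kappa^{-1/\nu}}{D}. \qquad\square
$$

**Theorem 5.1.** *Let $\kappa\ge2$, $\sigma\ge0$, $s\ge2$ and $i\ge1$.*

(a) *Every problem in $\mathcal C(\kappa,\sigma)$ satisfies*

$$
E_i\le E_0\exp(-\omega_{si}/200)\qquad\text{for the $s$-GOA},
$$

$$
E_i\le E_0\exp(-i\,\omega_s/200)\qquad\text{for $s$-step Orthomin($m$), with any } m .
$$

(b) *For the s-GOA, and for $m=0$, some problem in $\mathcal C(\kappa,\sigma)$ satisfies the reverse of the corresponding inequality with $1148$ in place of $1/200$.*

(c) *Let $\sigma>0$, let $m$ be finite, and let $i$ be a multiple of $m+1$. With an absolute constant $C$, some problem in $\mathcal C(\kappa,\sigma)$ satisfies, for s-step Orthomin($m$),*

$$
E_i\ge E_0\exp\big(-C(\sigma+\sigma^{-1})^2(m+1)^{\nu-1}\,i\,\omega_s\big).
$$

**Proof.** Parts (a) and (b) follow from Theorems 3.2 and 4.1 with Lemmas 5.1 and 5.2. For (c), let $D=\sqrt{1+\sigma^2}$. We have

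$$
\mathbb D\big(3\kappa/4,\ \kappa\sigma/(4D)\big)\subset T\subset\mathbb D(3\kappa/4,\ \kappa D),
$$

so (10) holds with $\chi=4(\sigma+\sigma^{-1})$. Apply the first inequality of (13), Lemma 5.2 and the inequality $\omega_{s(m+1)}\le(m+1)^\nu\omega_s$. □

**Remark.** The quotient of $\omega_s$ by the exponent $s/(\kappa(1+\sigma^2))$ associated with (2) is

$$
\sqrt{1+\sigma^2}\,\min\{s^{\nu-1},\kappa^{1-1/\nu}\}.
$$

It is at least 1 and is unbounded, even for $s=2$. Since our constants are not optimized, (2) can still be numerically smaller when this quotient is moderate.

No estimate for general convex sets that depends only on $s$ and $\gamma$ can give the order $\omega_s$. For a real interval, $C_s=1/\cosh(sG(0))$, so such an estimate has an exponent of at most $(sG(0))^2$. Fix $\sigma>0$ and let $x=s\kappa^{-1/\nu}\to0$. On $T$ we have $(sG(0))^2=O(x^2)$, whereas $\omega_s$ has order $x^\nu$ with $\nu<2$.

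### 5.2. Methods with symmetric $K$

The case $\sigma=0$ includes the *s*-step Conjugate Gradient, Normal Equation and Minimal Error algorithms. Here $\nu=2$, and the estimate for the *s*-GOA has the order of the classical Chebyshev bound. By [3, Lemma 3.3], every $m\ge1$ then gives the iterates of the *s*-GOA. For large $i$ their exponent has order $si/\sqrt\kappa$, while $i\omega_s=is^2/\kappa$ for $s\le\sqrt\kappa$. The assumption $\sigma>0$ in Theorem 5.1(c) therefore cannot be dropped, and neither can the existence of interior points in Theorem 4.1(c).

### 5.3. *s*-Generalized Conjugate Residual and restarted GMRES

Let $A^S$ be positive definite, $H=I$ and $K=A^{-t}$. Then $E_i=\|r_i\|^2$ and $W(B)=W(A)$. By Lemma 3.1(d), all our lower bounds are attained within this case.

For $m=0$ the method is GMRES($s$). For $s\ge2$, Theorem 4.1(a) and (b) show that its worst-case exponent over all real $A$ with $W(A)\subset\Omega$ is within an absolute factor of the worst case over normal matrices.

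Restarting the *s*-GOA every $m+1$ iterations uses the same number of blocks as truncation and gives GMRES($s(m+1)$). Its exponent per iteration, averaged over a cycle, is at least $\Theta_{s(m+1)}/(50(m+1))$. Under (10), inequality (13) shows that the worst-case exponent of truncation exceeds this by at most a factor $O(\chi^2)$, uniformly in $s$ and $m$.

**Table 1.** Worst-case order of $\log(E_0/E_i)$ in $\mathcal C(\kappa,\sigma)$, for $\kappa\ge2$ and $s\ge2$.

| Algorithm | Order | Constants depend on |
|---|---|---|
| *s*-GOA | $\omega_{si}$ | nothing |
| *s*-step Orthomin(0) | $i\,\omega_s$ | nothing |
| *s*-step Orthomin($m$), $\sigma>0$, $i$ a multiple of $m+1$ | $i\,\omega_s$ | $m$ and $\sigma$ |
| *s*-step Orthomin($m$), $\sigma=0$, $m\ge1$ | $\omega_{si}$ | nothing |

## 6. Conclusions and future work

For degrees at least two, the prefactor in the numerical range estimate for residual polynomials can be exchanged for an absolute factor in the exponent. This determines the worst-case order of convergence of the *s*-GOA and of its restarted form, for $s\ge2$, on every symmetric admissible set. When the set has interior points, keeping a fixed number of earlier blocks does not change the order of the restarted method.

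The exact dependence on $m$ remains open, since the bounds of Theorem 5.1 differ by a factor of order $(m+1)^{\nu-1}$ for fixed $\sigma>0$. We have also not determined the best exponent in (5), and we have not considered rounding errors.

## References

[1] A.T. Chronopoulos, C.W. Gear, s-step iterative methods for symmetric linear systems, J. Comput. Appl. Math. 25 (1989) 153–168.

[2] A.T. Chronopoulos, s-step iterative methods for (non)symmetric (in)definite linear systems, SIAM J. Numer. Anal. 28 (1991) 1776–1789.

[3] J.A. Alvarez-Dios, J.C. Cabaleiro, G. Casal, A generalization of s-step variants of gradient methods, J. Comput. Appl. Math. 236 (2012) 2938–2953.

[4] P. Joly, Présentation de synthèse des méthodes de gradient conjugué, RAIRO Modél. Math. Anal. Numér. 20 (1986) 639–665.

[5] S.C. Eisenstat, H.C. Elman, M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345–357.

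[6] N. Spillane, Hermitian preconditioning for a class of non-Hermitian linear systems, arXiv:2304.03546.

[7] B. Beckermann, Image numérique, GMRES et polynômes de Faber, C. R. Acad. Sci. Paris, Ser. I 340 (2005) 855–860.

[8] B. Beckermann, S.A. Goreinov, E.E. Tyrtyshnikov, Some remarks on the Elman estimate for GMRES, SIAM J. Matrix Anal. Appl. 27 (2006) 772–778.

[9] S. Jin, The numerical range is a 2-spectral set, Preprints.org 202607.1919, 2026.

[10] E. Lorist, F. Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841.

[11] M. Crouzeix, A. Greenbaum, Update to: Spectral sets: numerical range and beyond, arXiv:2609.22460.

[12] N. Spillane, D.B. Szyld, Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating, arXiv:2504.05723.

[13] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.

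[14] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[15] T. Kövari, Ch. Pommerenke, On Faber polynomials and Faber expansions, Math. Z. 99 (1967) 193–206.

[16] B. Beckermann, M. Crouzeix, Faber polynomials of matrices for non-convex sets, arXiv:1310.1356.

[17] T.J. Rivlin, H.S. Shapiro, A unified approach to certain problems of approximation and minimization, J. Soc. Indust. Appl. Math. 9 (1961) 670–699.

[18] G. Szegő, Über einen Satz von A. Markoff, Math. Z. 23 (1925) 45–61.

[19] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

[20] A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994) 348–358.

[21] W. Joubert, A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, SIAM J. Sci. Comput. 15 (1994) 427–439.
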